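# Better Allocations from Uneven Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casacuberta and Hardt showed that about $M/\epsilon$ samples suffice to allocate a treatment $(1-\epsilon)$-optimally among $M$ groups when the treatment effects are regularly distributed. Their trial is one-shot: all sample sizes are fixed before any outcome is seen. We determine how far one-shot trials can be improved, on every instance and for every budget. We prove that no trial with $N$ samples beats an explicit lottery that blurs the optimal cut-off over a width $\sqrt{M/N}$, even if it knows the distribution of effects. A single algorithm, which knows neither the distribution nor the budget, matches this bound with a polylogarithmic factor more samples, and a logarithmic factor is unavoidable. The algorithm gives the groups random, very unequal sample sizes and adds noise to their estimates. Compared with equal sample sizes, this saves a factor of up to $\tilde\Theta(\epsilon^{-2/3})$, and up to $\tilde\Theta(\epsilon^{-1/2})$ on regular instances. We also show that when an $\epsilon$ fraction of the groups is treated, even evenly spaced effects can require $\Omega(M/\epsilon^2)$ samples.

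## 1 Introduction

A policymaker who can treat only some of $M$ groups usually runs one trial and then treats the groups with the largest estimated effects. Estimating every effect to within $\epsilon$ takes about $M/\epsilon^2$ samples. Casacuberta and Hardt [CH26] observed that a good allocation often needs much less. Their algorithm, LEA, estimates all effects to the same accuracy $\Theta(\sqrt\epsilon)$. It is $(1-\epsilon)$-optimal when no short interval contains too many of the effects.

This gives a sufficient condition for one design to succeed. It leaves open how many samples a given instance needs, and whether another trial of the same size would do better. Since nothing distinguishes the groups in advance, equal sample sizes may look like the only sensible choice.

We show that they can be polynomially wasteful. Suppose that many similar groups compete for the last few places. Equal sample sizes must resolve all of these groups before they resolve any. It is cheaper to measure a few of them accurately and fill the places from those. The right number to measure depends on the unknown effects, but one random design covers all cases at once. We prove that this design is optimal on every instance, up to logarithmic factors.

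### 1.1 Our contributions

There are $M$ groups, or *units*, with effects $\tau(u)\in[0,1]$, and a budget to treat $K$ of them. Let $V^*$ be the sum of the $K$ largest effects. The *loss* of a procedure is $V^*$ minus the expected total effect of the units it treats.

Our bounds use the *sine lottery* of width $\rho$. It treats a unit with probability $0$ below a threshold $t$ and with probability $1$ above $t+\rho$, and it follows a $\sin^2$ curve in between. The threshold is set so that the probabilities sum to $K$. Its loss $\Phi(\rho)$ depends only on the budget and the distribution of effects.

**Theorem 1 (Informal).** *On every instance and for every budget, every one-shot trial with $N$ samples has loss at least $\Phi(\sqrt{M/N})$. One ranking, computed from $\tilde O(N)$ samples, has loss at most $1.01\,\Phi(\sqrt{M/N})$ plus a negligible term, on all instances and for all budgets.*

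Up to logarithmic factors, then, $M/\epsilon$ samples suffice exactly when the sine lottery of width $\sqrt\epsilon$ is near-optimal. Theorem 7 is the formal statement. We prove three further results.

1. **How far LEA can be improved.** Suppose that $V^*=\Omega(M)$ and that trials use at least $M$ samples. The largest factor that a one-shot trial can save over LEA is $\tilde\Theta(\epsilon^{-2/3})$. On regular instances it is $\tilde\Theta(\epsilon^{-1/2})$. Both factors are attained at $K=M/2$ (Theorems 10 and 11).

2. **Scarce budgets.** For effects evenly spaced in $[1/4,3/4]$, the sample complexity is $\tilde\Theta(\min\{M^2/(K\epsilon),\,K/\epsilon^3\})$ (Theorem 8). At $K\approx\epsilon M$ this is $M/\epsilon^2$, so the separation between allocation and estimation disappears on a regular instance.

3. **Unknown distributions.** A trial that competes with the best tailored trial on every instance needs a factor $\Omega(\log M)$ more samples (Theorem 12).

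**Discussion and limitations.** Our overhead is $O(\log^3 M)$, so a gap to the $\Omega(\log M)$ lower bound remains. The constants are large and we have not optimized them. The guarantees concern expected value, and the benchmark has no prior information about which unit has which effect. The sharp statement is for Bernoulli or Gaussian samples. With an arbitrary estimation oracle, as in [CH26], the loss grows by a constant factor (Theorem 9).

### 1.2 Related work

The closest work is [CH26]. Its instance-dependent optimality condition describes the worst output of LEA given estimates of a fixed accuracy, and does not constrain other designs. Its bound for regular distributions is stated for every budget, but the accuracy chosen in the proof depends on $V^*/M$, which hides a factor of order $M/K$. Theorem 8 shows that this factor is necessary for $K\ge\epsilon M$. Manski and Tetenov [MT15] give worst-case trial sizes for near-optimal treatment choice. Coey and Hung [CH22] study empirical Bayes selection when the noise levels are given.

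In the bandit literature, our loss divided by $K$ is called aggregate regret [ZCL14]. Chen et al. [CCZZ17] give instance-dependent upper bounds for adaptive sampling. Their lower bound does not hold for every instance. The non-adaptive lower bounds of [JMNB13, ZSSJ23] assume equal sample sizes. With equal sample sizes, ranking by sample means is the best symmetric rule [BG52, Eat67], so any improvement on LEA must change the design.

We use several known ideas. Averaging over relabelings and swapping two units are standard in lower bounds [SJR17, CLQ17], and we combine them with Le Cam's two-point method. Frazier and Powell [FP10] showed that it can be better to ignore some identical alternatives than to sample all of them equally. Azevedo et al. [ADM+20] study how this trade-off depends on the prior. Harmonic sample sizes appear in Successive Rejects [ABM10], and random subsets at many scales appear in [LJD+18, KJ20]. Those three algorithms are adaptive. To our knowledge, the characterization by the sine lottery and the ranking that attains it are new.

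## 2 Notation & Preliminaries

Throughout, $1\le K<M$. In the analysis we number the units so that $\tau_1\ge\dots\ge\tau_M$. A *mistake* is an untreated unit $i\le K$ or a treated unit $j>K$. Following [CH26], we call an instance *regular* if every interval $I$ of length at least $2\sqrt\epsilon$ contains $O(M|I|)$ effects. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(M/\epsilon)$.

Samples from a unit with effect $\tau$ are independent draws from $P_\tau$. Our results hold in each of two models, and each model has a natural scale $\theta=\theta(\tau)$.

- In the *Bernoulli model*, used in the experiments of [CH26], $P_\tau=\mathrm{Bern}(\tau)$ and $\theta=\arcsin\sqrt\tau$.
- In the *Gaussian model*, $P_\tau=\mathcal N(\tau,1/4)$ and $\theta=\tau$.

In both, $\theta\in[0,\pi/2]$ and $|\tau-\tau'|\le|\theta-\theta'|$. On $[1/4,3/4]$ we also have $|\theta-\theta'|\le2|\tau-\tau'|$. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $\hat\theta$ be $\theta(\cdot)$ applied to the mean of $n$ samples. Then $\hat\theta$ is stochastically increasing in $\tau$, and

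$$H^2(P_\tau,P_{\tau'})\le(\theta-\theta')^2,\qquad \Pr\big[|\hat\theta-\theta|>r\big]\le2e^{-nr^2}.\tag{1}$$

Indeed, the affinity $\int\sqrt{dP_\tau\, dP_{\tau'}}$ equals $\cos(\theta-\theta')$ or $e^{-(\theta-\theta')^2/2}$, which gives the first bound. The KL divergence is at least $-2\ln(\text{affinity})\ge(\theta-\theta')^2$, so the Chernoff bound gives the second.

**Definition 1 (One-shot procedure).** A *one-shot procedure* chooses sample sizes $n_u\ge0$, possibly at random, before seeing any data. It then observes the samples and treats $K$ units. Its *cost* is $\mathbb E\sum_u n_u$. It is *balanced* if all $n_u$ equal one fixed number.

**Definition 2 (Optimal loss).** For an instance and a budget, $L^*(N)$ is the infimum, over one-shot procedures of cost at most $N$, of the loss averaged over all $M!$ relabelings of the units.

The procedure in Definition 2 may be tailored to $K$ and to the multiset of effects. An allocation that is $(1-\epsilon)$-optimal with probability $1-\epsilon$ has loss at most $2\epsilon V^*$. Hence lower bounds on $L^*$ also apply to the high-probability guarantees of [CH26].

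### 2.1 Allocations versus Lotteries

A *lottery* is a vector $x\in[0,1]^M$ with $\sum_i x_i=K$. The treatment probabilities of a procedure form a lottery, and they determine its loss. For every real $z$,

$$\mathrm{loss}(x)=\sum_{i\le K}(1-x_i)(\tau_i-z)+\sum_{j>K}x_j(z-\tau_j).\tag{2}$$

**Definition 3 (Sine lottery).** Let $g(y)=\sin^2(\pi y/2)$ on $[0,1]$, with $g=0$ to the left and $g=1$ to the right. The *sine lottery* of width $\rho$ is
$$q_i=g\big((\theta_i-t)/\rho\big),\qquad\text{where } t \text{ satisfies } \textstyle\sum_iq_i=K.$$
We write $\Phi(\rho)=\mathrm{loss}(q)$.

Each coordinate is continuous and monotone in $t$, so $q$ exists and is unique. Note that $\sqrt g$ is $2$-Lipschitz and that $g(y)\ge\min\{1,y^2\}$ for $y\ge0$.

**Definition 4 (Window).** For $1\le k\le K$ and $1\le\ell\le M-K$, the *window* $(k,\ell)$ consists of $A=\{K-k+1,\dots,K\}$ and $B=\{K+1,\dots,K+\ell\}$. Its *flat lottery* equals $1$ on units ranked above the window, $p=k/(k+\ell)$ inside it, and $0$ below it.

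If $\bar\tau_A$ and $\bar\tau_B$ are the mean effects in $A$ and $B$, the flat lottery has loss
$$\Lambda=\frac{k\ell}{k+\ell}\,(\bar\tau_A-\bar\tau_B).$$
We also allow the empty window, with $\Lambda=0$. When $z$ is the effect of a unit in the window, all terms of (2) outside the window are nonnegative.

*Reflection* means negating all $\tau_i$ and $\theta_i$, replacing $K$ by $M-K$, and exchanging treated with untreated units. It preserves losses and exchanges $k$ with $\ell$. It maps sine lotteries to sine lotteries, because $g(1-y)=1-g(y)$.

The next lemma says when the sine lottery is little better than a flat one. Its proof uses only that $\tau$ and $\theta$ are sorted alike, so it also applies after reflection.

**Lemma 2.** *Fix a window with $k\le\ell$ and $0<\gamma\le1/12$. Let $d_i=2(\theta_i-\theta_{K+\ell})/\rho$. If $d_i\le\gamma$ for all $i\in A$ and $\sum_{j\in B}d_j^2\le\gamma^2k$, then $\Phi(\rho)\ge(1-12\gamma)\Lambda$.*

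*Proof.* We compare (2) for $q$ and for the flat lottery, dropping the terms outside the window. If $q_{K+\ell}\ge p$, then $q\ge p$ throughout the window. With $z=\tau_{K-k+1}$, a term-by-term comparison gives $\Phi(\rho)\ge\Lambda$.

Now suppose $q_{K+\ell}<p$, and put $\lambda=1-12\gamma$. In the window we have $\sqrt{q_i}\le\sqrt{q_{K+\ell}}+d_i$, so
$$q_i\le q_{K+\ell}+2\sqrt p\,d_i+d_i^2.$$
For $i\in A$ this gives $q_i\le p+3\gamma$. Since $p\le1/2$,
$$1-q_i\ge\lambda(1-p)+3\gamma\qquad(i\in A).$$
If $q_{K+\ell}\ge\lambda p$, take $z=\tau_K$. Each term is then at least $\lambda$ times the corresponding flat term, and we are done.

If $q_{K+\ell}<\lambda p$, then Cauchy–Schwarz and $p\ell\le k$ give
$$\sum_{j\in B}(q_j-\lambda p)_+\le2\sqrt{p\ell}\cdot\gamma\sqrt k+\gamma^2k\le3\gamma k.$$
Take $z=\tau_{K+\ell}$. Then
$$\Phi(\rho)-\lambda\Lambda\ge3\gamma\sum_{i\in A}(\tau_i-z)-\sum_{j\in B}(q_j-\lambda p)_+(\tau_j-z)\ge0,$$
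because $\tau_i\ge\tau_K\ge\tau_j\ge z$ for $i\in A$ and $j\in B$. ∎

Taking $\gamma=1/24$, and reflecting if $k>\ell$, gives a simpler form.

**Corollary 3.** *Let $w=\theta_{K-k+1}-\theta_{K+\ell}$. If $\rho\ge48\,w\sqrt{\max(k,\ell)/\min(k,\ell)}$, then $\Phi(\rho)\ge\Lambda/2$.*

## 3 Targeting units with uneven accuracy

### 3.1 Random-accuracy algorithm

Each unit draws an accuracy and a sign. Given $\delta\in(0,1]$, we write $G=\ln(3M^2/\delta)$.

> **Algorithm 1: Random-accuracy allocation**
>
> **Input:** $M$ units and parameters $\sigma>0$, $\delta\in(0,1]$.
>
> 1. Independently for each unit $u$, draw $a_u\in\{1,\dots,M\}$ and $\xi_u\in\{-1,+1\}$ uniformly. Set $r_u=\sigma\sqrt{a_u/M}$.
> 2. If $r_u<1$, compute $\hat\theta_u$ from $\lceil G/r_u^2\rceil$ samples. Otherwise take no samples and set $\hat\theta_u=\pi/4$.
> 3. Give $u$ the score $S_u=\hat\theta_u+2\xi_u(\sigma-r_u)$.
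>
> **Output:** The ranking by score, with ties broken at random. For budget $K$, treat the top $K$ units.

The most accurately measured units receive the largest offsets. With a positive sign, they are first in line when a few places must be filled from many similar units. With a negative sign, they are first in line when a few such units must be left out.

**Lemma 4.** *Algorithm 1 has cost at most $2G^2M/\sigma^2$.*

*Proof.* We always have $n_u\le2G/r_u^2$. Hence $\mathbb E n_u\le(2G/\sigma^2)\sum_{a\le M}1/a\le2G^2/\sigma^2$. ∎

Let $\mathcal E$ be the event that $|\hat\theta_u-\theta_u|\le r_u$ for all $u$. By (1), it fails with probability at most $2Me^{-G}$. On $\mathcal E$,

$$|S_u-\theta_u|\le2\sigma-r_u\qquad\text{and}\qquad\xi_u(S_u-\theta_u)\ge2\sigma-3r_u.\tag{3}$$

These bounds are preserved by reflection if we also negate the scores and signs.

### 3.2 One window suffices

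The analysis has two steps. First we confine the mistakes to a window on which the sine lottery is little better than the flat lottery. Then we show that the algorithm does essentially as well as that flat lottery.

**Lemma 5.** *Let $\rho>0$, $\eta\in(0,1]$ and $\sigma=\eta\rho/(840\sqrt G)$. For every instance and budget there is a deterministic window with $\Lambda\le(1+\eta)\Phi(\rho)$ such that, with probability at least $1-\delta/M$, the event $\mathcal E$ holds and all mistakes of Algorithm 1 lie in the window.*

*Proof.* On $\mathcal E$, a unit $j$ can outrank a unit $i$ only if $\theta_i-\theta_j<4\sigma$. If $\theta_K-\theta_{K+1}\ge4\sigma$, the empty window works. Otherwise both of the following numbers are positive:
$$k=\#\{i\le K:\theta_i<\theta_{K+1}+4\sigma\},\qquad \ell_0=\#\{j>K:\theta_j>\theta_K-4\sigma\}.$$
By reflection, assume $k\le\ell_0$. On $\mathcal E$, all mistakes lie in the window $(k,\ell_0)$. In particular, at most $k$ units $j>K$ are treated.

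We now shorten the lower part of this window. Let
$$Q(m)=\sum_{j=1}^m(\theta_{K+j}-\theta_{K+m})^2,$$
and let $\ell$ be the largest $m\in\{k,\dots,\ell_0\}$ with $Q(m)\le300G\sigma^2k$. It exists because $Q(k)\le16\sigma^2k$.

Suppose $\ell<\ell_0$. For $j\le\ell$, put $h_j=\theta_{K+j}-\theta_{K+\ell+1}\in[0,4\sigma)$. Then $\sum_jh_j^2=Q(\ell+1)>300G\sigma^2k$. Call unit $K+j$ *lucky* if its sign is positive and $4r_{K+j}\le h_j$. These events are independent, with probabilities
$$\frac1{2M}\left\lfloor\frac{Mh_j^2}{16\sigma^2}\right\rfloor\ge\frac{h_j^2}{32\sigma^2}-\frac1{2M}.$$
The expected number of lucky units is therefore at least $9Gk-1/2\ge8Gk$. By the Chernoff bound, there are at least $k$ of them except with probability $e^{-G}$.

By (3), a lucky unit has score at least $\theta_{K+\ell+1}+2\sigma$. Every unit beyond $K+\ell$ has a strictly smaller score. Treating such a unit would therefore mean treating at least $k+1$ units beyond $K$, which is impossible on $\mathcal E$.

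So, whether or not $\ell=\ell_0$, the window $(k,\ell)$ has the stated property, with failure probability at most $3Me^{-G}=\delta/M$.

Finally, the $\theta$ values in this window differ by less than $8\sigma$. In the notation of Lemma 2, $d_i\le16\sigma/\rho$ and $\sum_Bd_j^2\le1200G\sigma^2k/\rho^2$. That lemma applies with $\gamma=35\sigma\sqrt G/\rho=\eta/24$. Hence $\Lambda\le\Phi(\rho)/(1-\eta/2)\le(1+\eta)\Phi(\rho)$. ∎

**Lemma 6.** *Suppose units are ranked by independent scores, with random tie-breaking, and that the law of a score depends only on the unit's effect and is stochastically increasing in it. If all mistakes lie in a given window with probability at least $1-\delta/M$, then the loss is at most $\Lambda+\delta$.*

*Proof.* The claim is immediate for the empty window. Otherwise, let $x$ be the lottery of the procedure, and let $i<j$. By symmetry, $x_j$ is the probability that unit $i$ is treated after the effects of $i$ and $j$ are swapped. The swap stochastically lowers the score of $i$ and raises that of $j$. Hence $x_j\le x_i$.

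Let $y$ be the flat lottery and $\bar\tau$ the mean effect in the window. Then
$$\mathrm{loss}(x)-\Lambda=\sum_i(y_i-x_i)(\tau_i-\bar\tau).$$
Inside the window, $\sum y_i(\tau_i-\bar\tau)=0$, and $\sum x_i(\tau_i-\bar\tau)\ge0$ by Chebyshev's sum inequality. Each term outside the window is at most $\delta/M$. ∎

## 4 The Sample Complexity of One-Shot Allocation

**Theorem 7.** *Let $N>0$, $\rho=\sqrt{M/N}$ and $\eta,\delta\in(0,1]$.*

1. *For every instance and budget, $L^*(N)\ge\Phi(\rho)$.*
2. *Algorithm 1 with $\sigma=\eta\rho/(840\sqrt G)$ has cost $O(N\eta^{-2}\log^3(M/\delta))$. For every instance and budget, its loss is at most*
$$(1+\eta)\Phi(\rho)+\delta\le(1+\eta)L^*(N)+\delta.$$

*Proof.* Part 2 follows from Lemmas 4, 5 and 6, together with part 1.

For part 1, take a procedure of cost at most $N$ and run it after a uniformly random relabeling. Its lottery $x$ then has the averaged loss of Definition 2. Every unit receives at most $N/M$ samples in expectation, because the sample sizes do not depend on the effects.

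*The lottery $x$ varies slowly.* Fix units $i$ and $j$, and consider the instance with their effects swapped. On it, unit $i$ is treated with probability $x_j$. The squared Hellinger distance is subadditive over products. So, given the procedure's internal randomness, it is at most $(n_i+n_j)(\theta_i-\theta_j)^2$ between the two laws of the data, by (1). The internal randomness has the same law on both instances. Averaging over it and applying data processing,
$$H^2\big(\mathrm{Bern}(x_i),\mathrm{Bern}(x_j)\big)\le\frac{2N}M(\theta_i-\theta_j)^2.$$
Write $\alpha_i=\arcsin\sqrt{x_i}$. The left side equals $4\sin^2((\alpha_i-\alpha_j)/2)$, which is at least $(8/\pi^2)(\alpha_i-\alpha_j)^2$ since $|\alpha_i-\alpha_j|\le\pi/2$. Therefore

$$|\alpha_i-\alpha_j|\le\frac{\pi}{2\rho}|\theta_i-\theta_j|.\tag{4}$$

*The sine lottery is the best lottery satisfying (4).* Suppose $x_i>q_i$ and $x_j<q_j$. Then $q_i<1$ and $q_j>0$, so
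$$\alpha_i>\arcsin\sqrt{q_i}\ge\frac{\pi(\theta_i-t)}{2\rho},\qquad \alpha_j<\arcsin\sqrt{q_j}\le\frac{\pi(\theta_j-t)}{2\rho}.$$
Subtracting gives $\alpha_i-\alpha_j>\pi(\theta_i-\theta_j)/(2\rho)$. By (4), this forces $\theta_i<\theta_j$. Since both lotteries have total mass $K$, we obtain $x$ from $q$ by moving mass to units with smaller effects. Hence $\mathrm{loss}(x)\ge\Phi(\rho)$. ∎

A wider sine lottery also satisfies (4), so $\Phi$ is nondecreasing. Let
$$\rho^*=\sup\{\rho:\Phi(\rho)\le\epsilon V^*\}.$$
When $\rho^*$ is finite, loss $\epsilon V^*$ requires $M/(\rho^*)^2$ samples, and a factor $O(\eta^{-2}\log^3(M/\delta))$ more suffices for loss $(1+\eta)\epsilon V^*+\delta$.

### 4.1 Evenly spaced effects

**Theorem 8.** *Let $\tau_i=\frac34-\frac{i-1}{2M}$, $K\le M/2$ and $1/M\le\epsilon\le1/100$. Put*
$$N_0=\min\left\{\frac{M^2}{K\epsilon},\ \frac K{\epsilon^3}\right\}.$$
*Then $L^*(N)\le\epsilon V^*$ requires $N=\Omega(N_0)$, and Algorithm 1 attains loss $\epsilon V^*$ at cost $O(N_0\log^3M)$.*

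This instance is regular, yet $N_0=\Theta(M/\epsilon^2)$ at $K=\lceil\epsilon M\rceil$.

*Proof.* Note that $K/2\le V^*\le K$, and that a window has $\Lambda=k\ell/(4M)$.

*Lower bound.* If $K\ge16\epsilon M$, take $k=\ell=\lceil4\sqrt{\epsilon KM}\rceil\le K$. Otherwise take $k=K$ and $\ell=\lceil16\epsilon M\rceil\le M/2$. In both cases $k\le\ell$, $\Lambda\ge4\epsilon K$, and $w\le2\ell/M$. If $L^*(N)\le\epsilon V^*$, then Theorem 7 and Corollary 3 force
$$\sqrt{M/N}<96\,(\ell/M)\sqrt{\ell/k}.$$
Thus $N=\Omega(M^3k/\ell^3)$. This is $\Omega(M^2/(K\epsilon))$ in the first case and $\Omega(K/\epsilon^3)$ in the second.

*Upper bound.* By Theorem 7 with $\eta=1$ and $\delta=\epsilon/4$, it suffices to find $\rho$ with $\Phi(\rho)\le\epsilon K/8$ and $M/\rho^2=O(N_0)$.

Suppose $K\ge\epsilon M/16$, and take $\rho=\frac1{16}\sqrt{\epsilon K/M}$. Only units with $0<q_i<1$ contribute to (2). Their effects lie within $\rho$ of each other, so there are at most $2M\rho+1$ of them. Hence $\Phi(\rho)\le(2M\rho+1)\rho\le\epsilon K/8$, using $\epsilon KM\ge1$.

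Suppose $K<\epsilon M/16$, and take $v=\epsilon/8$ and $\rho^2=v^3M/(16K)$. At least $vM/2$ units have effect within $v/4$ of $\tau_1$. If $t<\theta_1-v$, each of them has $\theta_i-t\ge v/2$. Their total mass is then at least
$$\frac{vM}2\min\Big\{1,\frac{v^2}{4\rho^2}\Big\}>K,$$
a contradiction. So only units with effect within $v$ of $\tau_1$ receive mass, and $\Phi(\rho)\le Kv$. ∎

### 4.2 General estimation oracles

In [CH26], estimates come from an oracle that guarantees only their accuracy. To run Algorithm 1 in that setting, put $\theta=\tau$. Whenever $r_u<1$, request accuracy $r_u$ with failure probability $2e^{-G}$, at a cost of $O(G/r_u^2)$ samples. The errors may be biased and dependent.

**Theorem 9.** *With any such oracle and $\sigma=\rho/(840\sqrt G)$, Algorithm 1 has cost $O(G^3M/\rho^2)$ and loss at most $224\,\Phi(\rho)+\delta$.*

The Gaussian model provides one such oracle, so this matches Theorem 7 up to the constant in the loss and the logarithmic factors in the cost.

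*Proof.* The cost follows as in Lemma 4. Lemma 5 used only (3), the probability of $\mathcal E$, and the independence of the draws in step 1, so it still holds. Take its window for $\eta=1$. We may assume that the window is nonempty and, by reflection, that $k\le\ell$. The failure event contributes at most $\delta$ to the loss.

Outside that event, at most $k$ units beyond $K$ are treated. By (3), unit $K+j$ is outranked by each unit $u\in\{K+1,\dots,K+j-1\}$ with $\xi_u=+1$ and $9a_u<a_{K+j}$. Given $a_{K+j}$, the number of such units is $\mathrm{Bin}(j-1,m/(2M))$, where $m=\lceil a_{K+j}/9\rceil-1$. Each value of $m$ has probability at most $9/M$. The function $\psi(y)=\Pr[\mathrm{Bin}(j-1,y)<k]$ is nonincreasing, and $\int_0^1\psi=\min(k,j)/j$. So the probability that $K+j$ is treated and no failure occurs is at most
$$\frac9M\sum_{m=0}^{M}\psi\Big(\frac m{2M}\Big)\le\frac9M\Big(1+\frac{2Mk}j\Big)\le\frac{27k}j.$$

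Use (2) with $z=\tau_{K+1}$. Let $e_j=z-\tau_{K+j}$, and let $\bar e$ be the mean of $e_1,\dots,e_\ell$. Treated units with $e_j\le2\bar e$ contribute at most $2k\bar e$. The other units of $B$ have $j>\ell/2$, so they contribute at most $54k\bar e$ in expectation. The loss is thus at most
$$\sum_{i\in A}(\tau_i-z)+56k\bar e+\delta.$$
Since $\Lambda=(1-p)\big(\sum_A(\tau_i-z)+k\bar e\big)$ and $p\le1/2$, this is at most $112\Lambda+\delta\le224\,\Phi(\rho)+\delta$. ∎

## 5 Balanced Trials

LEA is the balanced procedure that treats the $K$ units with the largest sample means, with ties broken at random. We first bound how much any one-shot trial can save over it.

**Theorem 10.** *Suppose $V^*=\Omega(M)$, $N\ge M$ and $L^*(N)\le\epsilon V^*$, where $\epsilon\in(0,1)$. Then LEA attains loss $4\epsilon V^*$ with $O(N\epsilon^{-2/3}\log(M/\epsilon))$ samples. On a regular instance, $O(N\epsilon^{-1/2}\log(M/\epsilon))$ samples suffice.*

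*Proof.* Let $\delta=\min\{1,\epsilon V^*\}$ and $r\in(0,1)$, and take $\lceil G/r^2\rceil$ samples per unit. By (1), with probability at least $1-\delta/M$, all mistakes lie in the possibly empty window with
$$k=\#\{i\le K:\theta_i\le\theta_{K+1}+2r\},\qquad\ell=\#\{j>K:\theta_j\ge\theta_K-2r\}.$$
By Lemma 6, the loss is at most $\Lambda+\delta$.

Let $\kappa$ be the largest fraction of effects in an interval of length $2r$. A nonempty window has $w\le4r$ and $\max(k,\ell)\le\kappa M$. If Corollary 3 applies with $\rho=\sqrt{M/N}$, then $\Lambda\le2L^*(N)$. Otherwise $\min(k,\ell)<192^2r^2\kappa N$, and we use $\Lambda\le4r\min(k,\ell)$. In all cases the loss is at most
$$3\epsilon V^*+O(\kappa Nr^3).$$

In general $\kappa\le1$, and we take $r=c\,\epsilon^{1/3}\sqrt{M/N}$. On a regular instance $\kappa=O(r+\sqrt\epsilon)$, and we take $r=c\,\epsilon^{1/4}\sqrt{M/N}$. Since $N\ge M$, the last term is $O(c^3\epsilon M)$ in both cases. This is at most $\epsilon V^*$ for a small constant $c$. ∎

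One family of examples shows that both exponents are tight.

**Theorem 11.** *Let $\epsilon$ be sufficiently small, let $M\ge1/\epsilon$ be even, let $K=M/2$, and let $\epsilon^{1/3}\le D\le1/8$. There is an instance with effects in $[1/4,3/4]$ on which the following hold.*

1. *Algorithm 1 attains loss $\epsilon V^*$ at cost $O(M\log^3M)$.*
2. *Every balanced procedure with loss at most $4\epsilon V^*$, averaged over relabelings, has cost $\Omega\big(M(\epsilon D)^{-1/2}/\log(1/\epsilon)\big)$.*

*For $D=1/8$ the instance is regular.*

The choice $D=\epsilon^{1/3}$ gives the exponent $2/3$, and $D=1/8$ gives the exponent $1/2$.

*Proof.* Put $w=(\epsilon D)^{1/4}$, so that $\epsilon^{1/3}\le w\le D$. Let $k=\lceil240\epsilon M/w\rceil$. Then $k\le241\epsilon M/w<K$. The instance has two kinds of units:

- $K-k$ *high* units, with effects descending from $3/4$ in steps of $1/(8M)$;
- $M/2+k$ *low* units, with effects descending from $3/8$ in steps of $D/M$.

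The two kinds are separated by more than $1/4$, and $M/8\le V^*\le3M/8$. For $D=1/8$, consecutive effects differ by at least $1/(8M)$, so the instance is regular.

*Part 1.* Let $c=1/8000$ and $v=cw$. Fix an absolute constant $\rho\le1/4$ with $\rho^2<c^3/(16\cdot241)$, and put $\theta^\circ=\theta(3/8)$. The sine lottery must give mass to some low unit, so $t<\theta^\circ$. Hence all high units have $q_i=1$, and the low units share mass $k$.

At least $vM/(4D)$ low units have effect at least $3/8-v/4$. If $t<\theta^\circ-v$, each of them has $\theta_i-t\ge v/2$. For small $\epsilon$ we have $v\le2\rho$, so their total mass is at least
$$\frac{vM}{4D}\cdot\frac{v^2}{4\rho^2}=\frac{c^3}{16\rho^2}\cdot\frac{\epsilon M}w>k,$$
a contradiction. So the low mass lies on effects within $v$ of $3/8$, and $\Phi(\rho)\le kv\le\epsilon M/32\le\epsilon V^*/4$. Now apply Theorem 7 with $\eta=1$ and $\delta=\epsilon/16$.

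*Part 2.* We use the following bound, valid for $\tau,\tau'\in[1/4,3/4]$ and $\nu\ge1$:

$$\mathbb E_{P_{\tau'}}\big[(dP_\tau/dP_{\tau'})^\nu\big]\le\exp\big(4\nu^2(\tau-\tau')^2\big).\tag{5}$$

In the Gaussian model, the left side equals $\exp(2\nu(\nu-1)(\tau-\tau')^2)$. In the Bernoulli model, the log-likelihood ratio has nonpositive mean and range at most $\frac{16}3|\tau-\tau'|$, so Hoeffding's lemma gives (5).

Consider the window $(k,\ell)$ with $\ell=\lfloor wM/(2D)\rfloor$. Then $wM/(4D)\le\ell\le M/2$ and $k/\ell\le964w^2\le1$. The effects in the window differ by at most $w$. Moreover $\epsilon\le p\le1/2$, and
$$\Lambda=\frac{k\ell D}{2M}\ge\frac{kw}8\ge30\epsilon M.$$

Let $\nu=1+\ln(1/\epsilon)\ge2$. Take a balanced procedure with $n\le1/(16\nu w^2)$ samples per unit, relabel at random, and let $x$ be its lottery. If $x\le p$ throughout the window, then (2) with $z=\tau_{K+\ell}$ gives $\mathrm{loss}(x)\ge\Lambda$.

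Otherwise some unit $i$ in the window has $x_i>p$. For any $j$ in the window, swap the effects of $i$ and $j$. Hölder's inequality and (5) give
$$p<x_i\le x_j^{1-1/\nu}\exp(8n\nu w^2).$$
Hence $x_j\ge p\cdot p^{1/(\nu-1)}e^{-16n\nu w^2}\ge p/e^2$. Now (2) with $z=\tau_K$ gives
$$\mathrm{loss}(x)\ge\frac p{e^2}\cdot\frac{D\ell^2}{2M}=\frac{(1-p)\Lambda}{e^2}\ge\frac\Lambda{15}.$$
In both cases the loss is at least $2\epsilon M>4\epsilon V^*$. So loss $4\epsilon V^*$ requires $n>1/(16\nu w^2)$. ∎

## 6 Unknown Distributions

The benchmark in Theorem 7 knows the distribution of effects. We show that a procedure without this knowledge cannot match it with a constant factor more samples.

**Theorem 12.** *Fix $C\ge1$ and let $K=1$. A one-shot procedure with loss at most $C\,L^*(M)+1/M$ on every instance has cost $\Omega(M\log M)$ as $M\to\infty$, with a constant depending only on $C$.*

*Proof.* Let $N'$ be the cost of the procedure. We may assume $N'\le M\ln M$. Put $b=\ln(8C)$. Fix a power of two $\beta\in[M^{-1/2},M^{-1/4}]$, and let
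$$\Delta^2=\frac{16b\ln(1/\beta)}{\beta M}.$$
Then $M^{-1/2}\le\Delta=o(1)$. All $o(1)$ terms are uniform in $\beta$. Make each unit independently *good*, with effect $1/2+\Delta$, with probability $\beta$. The other units are *bad*, with effect $1/2$.

*The procedure must usually choose a good unit.* A tailored trial picks $m=\lceil b/\beta\rceil$ random units, takes $n=\lfloor M/m\rfloor\ge\beta M/(4b)$ samples from each, and treats the one with the largest mean. It picks no good unit with probability at most $e^{-b}$. Some mean falls on the wrong side of $1/2+\Delta/2$ with probability at most $me^{-n\Delta^2/2}\le m\beta^2=o(1)$. Hence $\mathbb E L^*(M)\le(e^{-b}+o(1))\Delta$.

The given procedure therefore has average loss at most $(1/8+o(1))\Delta$. A good unit exists with probability $1-o(1)$, so the procedure chooses one with probability at least $7/8-o(1)$.

*This requires many heavily sampled units.* Let $R_u$ be the likelihood ratio, good versus bad, of the samples from unit $u$. If $R_u\le1/(8\beta)$, the posterior probability that $u$ is good is at most $1/4$. So the probability of choosing a good unit is at most
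$$\frac14+\beta\sum_u\Pr\big[R_u>1/(8\beta)\mid u\text{ good}\big].$$

Condition on the sample sizes, and call $u$ *light* if $n_u\le\beta M/(128b)$. For a light unit, $4n_u\Delta^2\le\frac12\ln(1/\beta)$. In both models it follows that
$$\mathbb E_{\rm bad}(R_u-1)^2\le e^{4n_u\Delta^2}-1\le4n_u\Delta^2\beta^{-1/2}.$$
When $R_u>1/(8\beta)\ge2$, we have $R_u\le32\beta(R_u-1)^2$. Thus
$$\Pr\big[R_u>1/(8\beta)\mid u\text{ good}\big]=\mathbb E_{\rm bad}\big[R_u\mathbf 1\{R_u>1/(8\beta)\}\big]\le128\,n_u\Delta^2\sqrt\beta.$$
In expectation, the light units contribute at most $128\beta^{3/2}\Delta^2N'=O(\sqrt\beta\log^2M)=o(1)$. So for large $M$,
$$\beta\cdot\mathbb E\,\#\{u:n_u>\beta M/(128b)\}\ge1/2.$$

Sum this inequality over the $\Omega(\log M)$ choices of $\beta$. The law of the sample sizes is the same for all of them. For a fixed unit, the powers of two below $128b\,n_u/M$ sum to at most $256b\,n_u/M$. Hence $256b\,N'/M=\Omega(\log M)$. ∎
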